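# Cycling and Divergence of the Alternate Minimization Gradient Method on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth strongly convex function, the gradient method converges linearly if every stepsize minimizes the function value along the line, and also if every stepsize minimizes the gradient norm. The alternate minimization (AM) method of Dai and Yuan uses the two rules in turn, and is known to converge for strictly convex quadratics. We show that it need not converge for other strongly convex functions. For a strongly convex polynomial in two variables, it is attracted to a cycle of period four from an open set of starting points. For every sufficiently large $\kappa$, there is a $C^\infty$ function of two variables with Hessian eigenvalues in $[1,\kappa]$ on which, again from an open set, the gradient norm grows asymptotically by a factor $c_0\sqrt\kappa$ every two iterations. Here $c_0>0$ is an absolute constant, and the order $\sqrt\kappa$ is the largest possible. On the other hand, for $C^2$ functions with Hessian eigenvalues in $[1,\kappa]$, the method converges linearly if $\kappa\le 8.35$, or, for any $\kappa$, if the Hessian stays between a fixed matrix $A$ and $2A$. For two variables, every convergent run that does not terminate is Q-superlinear.

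**Key words:** unconstrained optimization, gradient method, exact line search, strongly convex function, cycle, convergence rate.

**Mathematics subject classification:** 65K05, 90C25, 90C30.

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n. \tag{1.1}$$
We write $g(x)$ and $H(x)$ for the gradient and the Hessian of $f$, and $\|\cdot\|$ for the Euclidean norm. For $0<\mu\le L$, let $\mathcal F(\mu,L)$ be the class of $C^2$ functions with $\mu I\preceq H(x)\preceq LI$ for all $x$. Put
$$\kappa=\frac L\mu,\qquad c=\frac{\kappa-1}{\kappa+1}.$$
The minimizer is denoted by $x^*$ and the minimal value by $f^*$.

The alternate minimization (AM) method of Dai and Yuan [5] is the iteration
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=g(x_k),\quad k\ge1, \tag{1.2}$$
with the stepsizes
$$\alpha_{2k-1}\in\operatorname{argmin}\{\|g(x_{2k-1}-\alpha g_{2k-1})\|:\alpha\in R\}, \tag{1.3}$$
$$\alpha_{2k}=\operatorname{argmin}\{f(x_{2k}-\alpha g_{2k}):\alpha\in R\}. \tag{1.4}$$
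We call (1.3) the minimal gradient (MG) step and (1.4) the steepest descent (SD) step. For strictly convex quadratics, it is proved in [5] that the method is monotone and Q-linearly convergent, and that it is Q-superlinearly convergent if $n=2$. For general functions, (1.3)–(1.4) is mentioned in [5, §5] as the natural extension, and is set aside because of its cost. We ask whether this extension converges at all.

Each rule by itself converges linearly on $\mathcal F(\mu,L)$. Indeed,
$$g(x_k-\alpha g_k)=(I-\alpha\bar H)g_k, \tag{1.5}$$
where $\bar H$ is the mean of $H$ over the step. Trying $\alpha=2/(L+\mu)$ in (1.3) gives
$$\|g_{2k}\|\le c\,\|g_{2k-1}\|. \tag{1.6}$$
For the SD step, de Klerk, Glineur and Taylor [6] proved that
$$f(x_{2k+1})-f^*\le c^2\,(f(x_{2k})-f^*). \tag{1.7}$$
However, (1.6) and (1.7) concern different merit functions, and each step may undo the progress of the other.

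Later analyses of these and related stepsizes, such as [8, 13], do not cover this question, and we have not found it treated elsewhere. The closest results known to us are counterexamples for other methods. Bolte and Pauwels [2] showed that the SD iterates need not converge for a smooth convex function of two variables. Their function is not strongly convex, and its values along the iterates do tend to $f^*$. Cycles on strongly convex functions are known for the heavy-ball method [9] and the Barzilai–Borwein method [3], which make no line search. In our examples the function is strongly convex, every step solves its one-dimensional problem globally, and neither $f(x_k)-f^*$ nor $\|g_k\|$ tends to zero. The idea of prescribing the iterates first and fitting a function to them afterwards is taken from [11, 4, 2].

The next section gives the tools for the construction. In §3 we obtain a stable cycle, and divergence at a rate of order $\sqrt\kappa$ for large $\kappa$. In §4 we show that this order cannot be exceeded, and give two sufficient conditions for convergence in any dimension. Superlinear convergence in the plane and a monotone variant are studied in §5. The last section lists what remains open.

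## 2. Motivation and the construction

We assume throughout that $g_k\ne0$ for all $k$. The optimality conditions for (1.3) and (1.4) are
$$g_{2k}^TH(x_{2k})g_{2k-1}=0,\qquad g_{2k+1}^Tg_{2k}=0. \tag{2.1}$$
Hence, if $n=2$,
$$g_{2k+1}\ \text{ is parallel to }\ H(x_{2k})\,g_{2k-1}. \tag{2.2}$$
Thus in the plane the odd search directions follow a power iteration. Near $x^*$ this produces superlinear convergence. Far from $x^*$ we use it to stabilize orbits that do not converge.

We first prescribe how the gradient turns during an MG step. Let $\Psi_+$ and $\Psi_-$ be obtained from
$$\max\Big\{0,\ \min\Big\{\frac{p+70}3,\ \frac{100-6p}8\Big\}\Big\}\qquad\text{and}\qquad \max\Big\{0,\ \frac{100+6p}8\Big\},$$
respectively, by convolution with an even nonnegative mollifier of small support. Then $\Psi_\pm\ge0$ and $|\Psi_\pm'|\le3/4$. Moreover, $\Psi_\pm=0$ near $-100$, and $\Psi_\pm(p)=(100\mp6p)/8$ on $[-9,12]$.

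The function
$$N_\pm(p)=p^2+\Psi_\pm(p)^2$$
decreases strictly from $10^4$ to $100$ on $[-100,\pm6]$, and increases strictly on $[\pm6,11]$. To see this, consider $p+\Psi_\pm\Psi_\pm'$ before smoothing. It equals $p$ on the zero piece, is at most $-10/3$ on the piece of slope $1/3$, and equals $25(p\mp6)/16$ on the last piece. It is negative on both sides of each corner in $[-100,11]$, so it stays negative there after smoothing.

A *track* consists of a point $a\in R^2$, a unit vector $d$, a sign $\pm$, numbers $r>0$ and $0<\ell<\ell'$, and a $C^\infty$ function $\varphi$ defined near $[0,\ell']$. We require that $\varphi''>0$, that $\varphi''$ be constant near $0$ and near $\ell$, and that
$$\varphi'(0)=-100r,\qquad \varphi'(\ell)=\pm6r,\qquad\varphi'(\ell')=11r. \tag{2.3}$$
Let $\nu$ be $d$ turned clockwise through a right angle. Put $b=a+\ell d$ and $S=\{a+sd:0\le s\le\ell'\}$. Near $S$ define
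$$F(a+sd+t\nu)=\varphi(s)+t\,r\,\Psi_\pm\big(\varphi'(s)/r\big)+\tfrac12t^2\varphi''(s). \tag{2.4}$$
At $x=a+sd\in S$, with $p=\varphi'(s)/r$, we have
$$\nabla F(x)=r\,\big(p\,d+\Psi_\pm(p)\,\nu\big),\qquad \nabla^2F(x)=\varphi''(s)\begin{pmatrix}1&\Psi_\pm'(p)\\ \Psi_\pm'(p)&1\end{pmatrix}, \tag{2.5}$$
the matrix being written in the basis $(d,\nu)$. In particular, $10r\le\|\nabla F\|\le100r$ on $S$, and
$$\nabla F(a)=-100r\,d,\qquad \nabla F(b)=r(\pm6d+8\nu).$$

We write
$$T_x(y)=F(x)+\nabla F(x)^T(y-x),\qquad D(y,x)=F(y)-T_x(y).$$
Suppose that $0<\beta\le\varphi''\le B$ on $[0,\ell']$. Then the eigenvalues of $\nabla^2F$ on $S$ lie in $[\beta/4,2B]$. For two points of $S$ with parameters $s$ and $s'$, the quantity $D$ is at least $\beta(s'-s)^2/2$ and at least $(\varphi'(s')-\varphi'(s))^2/(2B)$. Since $|\Psi'_\pm|\le3/4$, it follows that
$$D(y,x)\ge\frac\beta4\|y-x\|^2+\frac1{8B}\|\nabla F(y)-\nabla F(x)\|^2,\qquad x,y\in S. \tag{2.6}$$
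Further, for $x=a+sd\in S$ and any point $y=a+\sigma d-\delta\nu$ of the plane, the strong convexity of $\varphi$ gives
$$T_x(y)\le\varphi(0)-\tfrac12\beta s^2+r\,\big(p\sigma-\Psi_\pm(p)\delta\big). \tag{2.7}$$

We say that a track *leads to* a second track, with initial point $\hat a$ and direction $\hat d$, if $\hat a-b$ is a negative multiple of $\nabla F(b)$ and $\hat d^T\nabla F(b)=0$.

**Lemma 2.1** *Suppose that one track leads to another, and that $f\in\mathcal F(\mu,L)$ agrees with their functions (2.4) on neighbourhoods of their segments. For $x$ near $a$, let $\vartheta(x)$ be the signed angle from $d$ to $-g(x)$, and define $\hat\vartheta$ near $\hat a$ in the same way. Then an MG step and an SD step from $x$ are uniquely determined. They end at a point $Y(\vartheta(x))$, where $Y$ is smooth and*
$$Y(0)=\hat a,\qquad \hat\vartheta(Y(\vartheta))=\tfrac7{25}\,\vartheta+O(\vartheta^2). \tag{2.8}$$
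*The map $Y$, and a neighbourhood of $a$ on which this holds, depend only on the two tracks and the given neighbourhoods.*

**Proof** On $S$ we have $\|g\|^2=r^2N_\pm(\varphi'(s)/r)$. On the rest of the line, convexity and (2.3) give $|g^Td|\ge11r$. So $b$ is the unique global minimizer of $\|g\|$ on the line, with value $10r$.

Near $a$ we have $g(x)=\varphi''(0)(x-z)$, where $z=a+100rd/\varphi''(0)$. The search line of $x$ is therefore the line through $z$ at the angle $\vartheta(x)$ to $d$. For small $\vartheta$, the part of this line with $0\le s\le\ell'$ lies in the set where $f=F$. The slopes of $f$ at the two ends of this part have opposite signs and exceed $10.5r$ in modulus. By convexity and continuity, every global minimizer of $\|g\|$ on the line is then close to $b$. Near $b$ the function $f$ is a strictly convex quadratic, so this minimizer is unique and depends smoothly on $\vartheta$.

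If $\vartheta=0$, the SD step ends at $\hat a$, because $\hat a$ lies on the search line and $g(\hat a)^Tg(b)=0$. The implicit function theorem now gives $Y$. Only the values of $f$ in the given neighbourhoods, and its convexity, have been used.

By (2.2), the new search line is parallel to the image of the old one under $H(b)$. The derivative of the induced map of angles at $d$ is, by (2.5),
$$\frac{\det H(b)}{\|H(b)d\|^2}=\frac{1-9/16}{1+9/16}=\frac7{25}.$$
This proves (2.8). $\square$

The norm $\|g\|$ decreases strictly from $a$ to $b$. Thus $b$ is also the first local minimizer along the ray from $a$.

To pass from tracks to a function on the whole plane, we use a theorem of Azagra, Le Gruyer and Mudarra [1] (see [12] for finite sets). Let $U\subset R^n$ be any set and $\Lambda>0$. Suppose that $h:U\to R$ and $G:U\to R^n$ satisfy
$$h(y)\ge h(x)+G(x)^T(y-x)+\frac1{2\Lambda}\|G(y)-G(x)\|^2,\qquad x,y\in U. \tag{2.9}$$
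Then $h$ has a convex extension to $R^n$ whose gradient is $\Lambda$-Lipschitz and equals $G$ on $U$. We combine this with a standard smoothing argument (compare [7]). For $E\subset R^2$, let $E_\eta$ be the union of the open discs with centres $x\in E$ and radii $\eta(1+\|x\|)$.

**Lemma 2.2** *Let $F$ be $C^\infty$ on $E_{\eta_0}$ for some $\eta_0>0$, with $(1+\|x\|)\|\nabla^3F(x)\|$ bounded there. Suppose that $0<m\le M$, that $mI\preceq\nabla^2F\preceq MI$ on $E$, and that*
$$D(y,x)\ge m\|y-x\|^2+\frac1M\|\nabla F(y)-\nabla F(x)\|^2,\qquad x,y\in E. \tag{2.10}$$
*Then some $C^\infty$ function $f\in\mathcal F(m/10,10M)$ equals $F$ on $E_\eta$ for some $\eta>0$.*

**Proof** We first show that, for small $\eta$, (2.10) holds on $E_\eta$ with its right-hand side divided by $8$. Let $x',y'\in E_\eta$ lie in the discs with centres $x,y\in E$. Put $\rho=1+\max\{\|x\|,\|y\|\}$, and let $\eta\le\eta_1$, with $\eta_1$ to be fixed.

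If $\|x-y\|\le\eta_1\rho$, then on the segment $[x',y']$ the Hessian is within $O(\eta_1)$ of a constant matrix $H_0$ with $mI\preceq H_0\preceq MI$. Since
$$\tfrac12v^TH_0v\ge\tfrac14\big(m\|v\|^2+\|H_0v\|^2/M\big),$$
the claim holds for these pairs once $\eta_1$ is fixed small enough.

If $\|x-y\|>\eta_1\rho$, move $x$ to $x'$ and $y$ to $y'$ along straight lines. Each point moves by at most $(\eta/\eta_1)\|x-y\|$. The partial gradients of $D(y,x)$ are $\nabla F(y)-\nabla F(x)$ and $-\nabla^2F(x)(y-x)$, and the Hessian is bounded on $E_\eta$. Hence both sides of (2.10) change by
$$O(\eta)\big(\|y-x\|^2+\|\nabla F(y)-\nabla F(x)\|^2\big),$$
uniformly in $x$ and $y$. The claim follows for small $\eta$.

Consequently $h=F-\frac m{16}\|x\|^2$ and $G=\nabla h$ satisfy (2.9) on $E_\eta$ with $\Lambda=8M$. Extend $h$, add back $\frac m{16}\|x\|^2$, and convolve with an even nonnegative mollifier of radius $\varepsilon$. This gives a $C^\infty$ function $F_\varepsilon\in\mathcal F(m/8,9M)$. The second and third derivatives of $F$ are bounded on $E_\eta$. So, as $\varepsilon\to0$, the difference $F-F_\varepsilon$ and its first two derivatives tend to zero uniformly on $E_{\eta/2}$.

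Take a smooth function $\chi$ with bounded derivatives that equals $1$ on $E_{\eta/4}$ and is supported in $E_{\eta/2}$. For small $\varepsilon$, the function $f=F_\varepsilon+\chi(F-F_\varepsilon)$ lies in $\mathcal F(m/10,10M)$ and equals $F$ on $E_{\eta/4}$. $\square$

## 3. Nonconvergence in two dimensions

Our first example consists of two tracks, each leading to the other.

**Theorem 3.1** *There are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on $R^2$, for some $\mu$ and $L$, and a closed disc $\Omega$ with the following property. For every strongly convex $C^3$ function sufficiently close to $f$ in $C^3(\Omega)$, the AM method has a cycle of four distinct nonstationary points that attracts a nonempty open set of starting points. Among these functions there is a strongly convex polynomial.*

**Proof** The cycle is $a_1\to b_1\to a_2\to b_2\to a_1$, with the data of Table 3.1.

Table 3.1 The cycle

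| point | position | value | gradient | next step |
|---|---|---|---|---|
| $a_1$ | $(0,0)$ | $0$ | $(-100,0)$ | MG |
| $b_1$ | $(2,0)$ | $11$ | $(6,-8)$ | SD |
| $a_2$ | $(4/5,8/5)$ | $8$ | $(80,60)$ | MG |
| $b_2$ | $(0,1)$ | $1$ | $(0,10)$ | SD |

Both tracks have $r=1$ and $\ell'=\ell+\varepsilon$, where $\varepsilon>0$ is small.

- The first starts at $a_1$, with $d=(1,0)$, $\ell=2$, sign $+$, $\varphi(0)=0$ and $\varphi(2)=11$.
- The second starts at $a_2$, with $d=(-4/5,-3/5)$, $\ell=1$, sign $-$, $\varphi(0)=8$ and $\varphi(1)=1$.

Such functions $\varphi$ exist, because the mean slopes $11/2$ and $-7$ lie in $(-100,6)$ and $(-100,-6)$, respectively. Formula (2.5) gives the gradients in the table, and each track leads to the other.

We claim that $D(y,x)>0$ when $x$ and $y$ lie on different segments.

Let $y=(\sigma,\delta)\in[a_2,b_2]$. Then $0\le\sigma\le4/5$, $\delta\ge1$ and $F(y)\ge1$. For $x\in[a_1,b_1]$, (2.7) gives
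$$T_x(y)\le p\sigma-\Psi_+(p)\delta\le0,$$
since either $p\le0$, or $0<p\le6$ and $\Psi_+(p)\ge8$. For $x$ on the part of the segment beyond $b_1$, we have $p\ge6$ and $\Psi_+(p)\ge17/4$. Then
$$T_x(y)=11+p(\sigma-2)-\Psi_+(p)\delta+O(\varepsilon)\le-\tfrac9{20}+O(\varepsilon).$$

Now let $y=(u,0)\in[a_1,b_1]$. The tangent at $b_1$ gives $F(y)\ge6u-1$. Relative to the second track, $y$ has coordinates $\sigma=\frac45(2-u)$ and $\delta=(3u+4)/5$. For $x\in[a_2,b_2]$ we have $p\le-6$, so (2.7) gives
$$T_x(y)\le8-\tfrac{24}5(2-u)\le F(y)-\tfrac35.$$
For $x$ beyond $b_2$, we have $\nabla F(x)=(-\frac54(p+6),\,10)$ with $p\ge-6$. Then $T_x(y)\le-9+O(\varepsilon)$.

Finally, $\|\nabla F\|\le100$ on both segments, so moving $y$ beyond $b_1$ or $b_2$ changes $D(y,x)$ by $O(\varepsilon)$. This proves the claim for small $\varepsilon$.

By the claim, (2.6) and compactness, Lemma 2.2 applies to the union of the two segments, with suitable $m$ and $M$. Let $f$ be the resulting function. By Lemma 2.1, four AM steps define a smooth map near $a_1$ that fixes $a_1$ and depends on $x$ only through $\vartheta(x)$. Its Jacobian at $a_1$ has the eigenvalues $0$ and $(7/25)^2$. Hence the cycle is attracting.

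Let $\Omega$ be a disc of radius $\rho$ about the origin that contains both segments in its interior. Consider a strongly convex function close to $f$ in $C^3(\Omega)$. The argument with the end slopes in Lemma 2.1 again confines the MG steps from points near $a_i$ to a small neighbourhood of $b_i$. All four one-dimensional minima are nondegenerate, and the equations (2.1) involve only two derivatives of the function. By the implicit function theorem, the four-step map changes little in $C^1$. It therefore keeps an attracting fixed point.

To obtain a polynomial, approximate $f$ in $C^3$ on the disc of radius $2\rho$ by a polynomial $P$, so closely that $\nabla^2P\succ0$ there. Then add the convex term $(2\|x\|/(3\rho))^{2N}$. As $N\to\infty$, this term tends to zero in $C^3(\Omega)$. For large $N$, its smallest Hessian eigenvalue exceeds $1+\|\nabla^2P(x)\|$ whenever $\|x\|\ge2\rho$. The sum is the required polynomial. $\square$

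In this cycle three steps decrease $f$, and one MG step gives back all that they gained. Infinitely many tracks, arranged in a spiral, lead to divergence.

**Theorem 3.2** *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, there are a $C^\infty$ function $f\in\mathcal F(1,\kappa)$ on $R^2$ and a nonempty open set of starting points from which the AM iterates are uniquely determined and*
$$\lim_{k\to\infty}\frac{\|g_{2k+1}\|}{\|g_{2k-1}\|}=c_0\sqrt\kappa>1. \tag{3.1}$$

**Proof** Let $q$ be larger than a suitable absolute constant. In this proof, $C$ and the constants in $O(\cdot)$ are absolute.

Put $s_0=1/(101q^2)$. Define $\varphi$ by $\varphi(0)=2q^{-2}$ and $\varphi'(0)=-100$, and let $\varphi''$ be $4$ plus three nonnegative smooth bumps. The bumps are supported inside $(0,s_0)$, $(1-s_0,1)$ and $(1,1+s_0)$, and have the integrals $101$, $1$ and $5-4s_0$. They can be chosen so that $4\le\varphi''\le Cq^2$. Then $\varphi'(1)=6$, $\varphi'(1+s_0)=11$, and
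$$\varphi(s)\ge q^{-2}+s+2s^2,\qquad0\le s\le1+s_0. \tag{3.2}$$

Let $Q$ be the rotation that takes $d_0=(1,0)$ to $d_1=(-4/5,-3/5)$. Define $a_0$ by
$$(qQ-I)a_0=(0,4/3),$$
so that $a_0=O(1/q)$. Track $0$ has the data $a_0$, $d_0$, sign $+$, $r=1$, $\ell=1$, $\ell'=1+s_0$ and $\varphi$. For any integer $j$, track $j$ is its image under $(qQ)^j$, with $r=q^j$ and $\varphi_j(s)=q^{2j}\varphi(q^{-j}s)$. Denote its segment by $S_j$. We have $a_1-b_0=(-1,4/3)$ and $\nabla F(b_0)=(6,-8)$, so each track leads to the next.

In the coordinates $y=a_1+\sigma d_1-\delta\nu_1$ of track $1$, the point $a_0+ud_0$ of $S_0$ has
$$\sigma=\tfrac45(1-u),\qquad\delta=\tfrac35u+\tfrac{16}{15}. \tag{3.3}$$
The origin and all $S_i$ with $i<0$ lie within $O(1/q)$ of $a_0$. Hence the origin and all $S_i$ with $i\le0$ are at a distance of at least $1$ from $S_1$.

We claim that, for $x=a_1+sd_1\in S_1$ and $y\in S_i$ with $i\le0$,
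$$D(x,y)\ge\tfrac12(1+s^2)\qquad\text{and}\qquad D(y,x)\ge\tfrac12(1+s^2). \tag{3.4}$$

For the first inequality, (3.2) gives $F(x)\ge1+qs+2s^2$. If $i=0$, then (2.7) gives $T_y(a_1)\le2q^{-2}$, because $a_1$ has the coordinates $\sigma=0$, $\delta=4/3$ relative to track $0$. If $i<0$, then $F(y)=O(q^{-2})$ and $\nabla F(y)=O(1/q)$, so $T_y(a_1)=O(1/q)$. In both cases $T_y(x)\le O(1/q)+100s$, and the first inequality follows.

For the second, (2.7) gives
$$D(y,x)\ge F(y)-2+2s^2-qW,\qquad W=p\sigma-\Psi_+(p)\delta, \tag{3.5}$$
where $p=\varphi_1'(s)/q$ and $F(y)\ge0$. If $p>6$, then $s>q$ and $W=O(1)$, which suffices.

Suppose that $p\le6$, and evaluate $W$ along (3.3). At $u=0$ we have $W\le-3$. For $p\le0$ this follows from $|p|+\Psi_+(p)\ge10$, and for $0<p\le6$ from $\Psi_+(p)\ge8$. At $u=1$ we have $W\le0$. There are now three cases.

- If $y\in S_0$ and $u\le1$, then $W\le-3(1-u)$ by linearity, and $F(y)\ge u+2u^2\ge3-5(1-u)$. So $D(y,x)\ge1+2s^2$.
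- If $y\in S_0$ and $u>1$, then $W\le100s_0\le q^{-2}$ and $F(y)\ge3$. So $D(y,x)\ge1-1/q+2s^2$.
- If $i<0$, then $W\le-3+O(1/q)\le-2$. So $D(y,x)\ge2q-2+2s^2$.

This proves (3.4).

For these pairs we have $\|x-y\|\le s+3$ and $\|\nabla F(x)-\nabla F(y)\|\le200q$. So (3.4) implies (2.10), in both orders, with $m=1/72$ and $M=Cq^2$. The similarity $qQ$ multiplies both sides of (2.10) by $q^2$. Hence (2.10) holds for points on any two different segments. After enlarging $C$, (2.5) and (2.6) give the Hessian bounds, and (2.10) for points on the same segment.

Let $E=\bigcup_{j\ge0}S_j$. By similarity, $S_j$ is at a distance of at least $q^{j-1}$ from the origin and from the earlier segments. Thus $F$ is well defined on some $E_{\eta_0}$, and the condition on $\nabla^3F$ holds by scaling. Lemma 2.2 gives a function $f\in\mathcal F(m/10,10M)$, with $100M/m=C_1q^2$ for an absolute constant $C_1$. It equals $F$ within the distance $\eta q^{j-1}$ of each $S_j$, where $\eta>0$ does not depend on $j$.

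Up to the similarity $(qQ)^j$, Lemma 2.1 therefore gives the same map $Y$, on the same neighbourhood, for every $j$. By (2.8), if $x_1$ is close enough to $a_0$, the angles tend to zero, and
$$x_{2j+1}=(qQ)^j\big(a_0+o(1)\big),\qquad\|g_{2j+1}\|=(100+o(1))\,q^j.$$
Multiplying $f$ by a positive constant does not change the iterates, so we may take $f\in\mathcal F(1,C_1q^2)$. The theorem follows with $c_0=C_1^{-1/2}$ and $q=c_0\sqrt\kappa$. $\square$

The orbits of both theorems also occur in every dimension $n>2$. It suffices to add $\frac\mu2\|z\|^2$ in the extra variables and to start with $z=0$.

## 4. Convergence rate analysis

We now let $n$ be arbitrary, and allow any choice of the minimizer in (1.3). The first result shows that the order of growth in Theorem 3.2 is the largest possible.

**Theorem 4.1** *For $f\in\mathcal F(\mu,L)$, the AM iterates satisfy*
$$\frac{\|g_{2k+1}\|}{\|g_{2k-1}\|}\le\frac{(\kappa-1)^2}{2\sqrt\kappa\,(\kappa+1)}<\frac{\sqrt\kappa}2. \tag{4.1}$$
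*In particular, they converge R-linearly to $x^*$ if $c^2<(\sqrt5-1)/2$, which holds for $\kappa\le8.35$.*

**Proof** Write $v=g_{2k}$. By (1.5), (2.1) and the Kantorovich inequality,
$$\frac{\|g_{2k+1}\|^2}{\|g_{2k}\|^2}=\frac{(v^Tv)(v^T\bar H^2v)}{(v^T\bar Hv)^2}-1\le\frac{c^2}{1-c^2}. \tag{4.2}$$
Together with (1.6), this bounds the ratio in (4.1) by $c^2/\sqrt{1-c^2}$, which is the stated quantity. It is less than $1$ exactly when $c^4+c^2<1$. $\square$

This theorem does not explain convergence on ill-conditioned quadratics. The next one restricts only the relative variation of the Hessian. Its proof uses the orthogonality in (2.1) to show that the preceding SD step pays for any increase of $f$ in an MG step.

**Theorem 4.2** *Let $f\in\mathcal F(\mu,L)$. Suppose that, for some symmetric positive definite matrix $A$ and some $K\le2$,*
$$A\preceq H(x)\preceq KA\qquad\text{for all }x. \tag{4.3}$$
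*Then for all $k\ge1$,*
$$f(x_{2k+2})-f^*\le\Big[1-(1-c^2)\min\{1,\,2-c^2K\}\Big]\big(f(x_{2k})-f^*\big). \tag{4.4}$$
*Thus $\{f(x_{2k})\}$ is decreasing, and the AM method converges R-linearly, whatever the value of $\kappa$.*

**Proof** Write $f_j=f(x_j)$ and $\|v\|_A=\sqrt{v^TAv}$. Put
$$d=\frac{g_{2k+1}}{\|g_{2k+1}\|_A},\qquad w=g_{2k+1}^Td,\qquad\phi(t)=f(x_{2k+1}-td).$$
Then $1\le\phi''\le K$ and $\phi'(0)=-w$. By (1.6), the slope of $\phi$ at the point $x_{2k+2}$ has modulus $|g_{2k+2}^Td|\le cw$. Hence
$$\min\phi\le f_{2k+1}-\frac{w^2}{2K},\qquad f_{2k+2}\le\min\phi+\frac{c^2w^2}2,$$
and so
$$f_{2k+2}-f_{2k+1}\le(c^2K-1)\frac{w^2}{2K}. \tag{4.5}$$

Every convex function with a $\Lambda$-Lipschitz gradient on $R^n$ satisfies (2.9); see [10, Theorem 2.1.5]. We apply this in the norm $\|\cdot\|_A$, with $\Lambda=K$. By (2.1), we have $g_{2k+1}^T(x_{2k}-x_{2k+1})=0$ and $g_{2k}^Td=0$. Therefore
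$$f_{2k}-f_{2k+1}\ge\frac{\|g_{2k+1}-g_{2k}\|_{A^{-1}}^2}{2K}\ge\frac{\big((g_{2k+1}-g_{2k})^Td\big)^2}{2K}=\frac{w^2}{2K}. \tag{4.6}$$
It follows from (4.5) and (4.6) that
$$f_{2k}-f_{2k+2}\ge\min\{1,\,2-c^2K\}\,(f_{2k}-f_{2k+1}).$$
Since $c^2K<2$, this and (1.7) give (4.4), with a factor less than $1$. The odd iterates converge as well, because $f_{2k+1}\le f_{2k}$. $\square$

The constant $2$ is best possible for this descent property.

**Theorem 4.3** *For every $K>2$, there are a $C^\infty$ function $f$ on $R^3$ satisfying (4.3) for some positive definite $A$, and a starting point, such that the AM method gives*
$$f(x_4)>\max\{f(x_1),f(x_2)\}.$$

**Proof** Fix $K'\in(2,K)$. Choose $\tau\in(0,1)$ with $\tau^2K'>2$, and then $s\in(0,1)$ so small that
$$(1-s)^2+\tau^2K's(1-s)>1. \tag{4.7}$$
For large $\lambda$, let $F(u,v)=\frac12u^2+\theta(v)$, where $\theta(v)=\frac12K'\lambda v^2$ for $v\ge0$ and $\theta(v)=\frac12\lambda v^2$ for $v\le0$. Put
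$$\delta=\Big(\frac{1-s}{K'(\lambda s-1)}\Big)^{1/2},\qquad\gamma=\frac{1-s}\delta,\qquad u_1=\frac{1+\delta^2}{1-1/(K'\lambda)}.$$
Let $x_1,x_2,x_3$ be the points at which $F$ has the gradients
$$g_1=u_1\Big(1,\frac1{\lambda\delta}\Big),\qquad g_2=(1,-\delta),\qquad g_3=(1-s,\gamma).$$
Direct calculation gives
$$x_2=x_1-\Big(\frac1{K'\lambda}+\frac{\delta^2}{u_1}\Big)g_1,\qquad x_3=x_2-sg_2,$$
and both relations (2.1) hold. Since $\|\nabla F\|^2$ and $F$ are strictly convex, these are the MG and SD steps for $F$.

Let $\hat x=x_3-\hat\alpha g_3$, where $\hat\alpha=(1/K'+\tau)/\lambda$. Then
$$\nabla F(\hat x)=\big((1-s)(1-\hat\alpha),\,-\tau\gamma\big),$$
so $\|\nabla F(\hat x)\|<\|g_3\|$. As $\lambda\to\infty$, both $2F(x_1)$ and $2F(x_2)$ tend to $1$, while $2F(\hat x)$ tends to the left-hand side of (4.7). Fix $\lambda$ so that $\hat x$ lies in the open set
$$U=\{x:F(x)>\max\{F(x_1),F(x_2)\}\}.$$
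Now convolve $\theta$ with a narrow even nonnegative mollifier. This changes $\theta$ and $\theta'$ uniformly little, and changes $\theta'$ only near $0$. So the two steps, the four gradients and the relation $\hat x\in U$ are preserved.

Let $J$ be the compact set of points $x_3-\alpha g_3$ at which $\|\nabla F\|\le\|\nabla F(\hat x)\|$. These points have $\alpha>0$, hence $u<1-s$. So $J$ contains none of $x_1,x_2,x_3$. Choose a smooth compactly supported function $\psi$ that vanishes at $x_1,x_2,x_3,\hat x$ and is at least $\|g_3\|$ on $J\setminus U$. Define
$$f(x,z)=F(x)+\tfrac12Mz^2+M^{-1/2}\psi(x)\sin(\sqrt M z).$$
With $A_0=\operatorname{diag}(1,\lambda,M)$, the eigenvalues of $A_0^{-1/2}\nabla^2f\,A_0^{-1/2}$ lie within $O(M^{-1/2})$ of $[1,K']$. So for large $M$, (4.3) holds with a multiple of $A_0$.

On the plane $z=0$ we have $f=F$ and $\nabla f=(\nabla F,\psi)$. The first two AM steps from $(x_1,0)$ therefore give $(x_2,0)$ and $(x_3,0)$. Comparison with $(\hat x,0)$ shows that every minimizer in the next MG step lies in $(J\cap U)\times\{0\}$. $\square$

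## 5. Superlinear convergence and a monotone variant

Relation (2.2) also extends the two-dimensional superlinear convergence result of [5] to nonquadratic functions. The first step of the proof is Poincaré's classical argument for recurrences with convergent coefficients.

**Theorem 5.1** *Let $n=2$ and $f\in\mathcal F(\mu,L)$. If the AM iterates converge to $x^*$ without terminating, then $\|g_{k+1}\|/\|g_k\|\to0$.*

**Proof** We may assume that $H^*=H(x^*)=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1\le\lambda_2$. Suppose first that $\lambda_1<\lambda_2$. Let $t_k\in R\cup\{\infty\}$ be the ratio of the first component of $g_{2k-1}$ to the second. For each fixed $T>0$, (2.2) gives
$$|t_{k+1}|\le(\lambda_1/\lambda_2)|t_k|+o(1)\qquad\text{whenever }|t_k|\le T.$$
Hence either $t_k\to0$ or $|t_k|\to\infty$. The line spanned by $g_{2k-1}$ thus tends to an eigenspace of $H^*$, with eigenvalue $\lambda$, say. By (2.1), the line spanned by $g_{2k}$ tends to the other eigenspace.

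Trying $\alpha=1/\lambda$ in (1.3) and using (1.5), we get $\|g_{2k}\|=o(\|g_{2k-1}\|)$. The equality in (4.2), with $\bar H\to H^*$, gives $\|g_{2k+1}\|=o(\|g_{2k}\|)$. If $\lambda_1=\lambda_2$, every nonzero vector is an eigenvector, and the last two sentences apply directly. $\square$

Convergence can be enforced without losing this rate. Restrict the search in (1.3) to the stepsizes with
$$f(x_{2k-1}-\alpha g_{2k-1})\le f(x_{2k-1}). \tag{5.1}$$

**Theorem 5.2** *For $f\in\mathcal F(\mu,L)$ and any starting point, the AM method with the restriction (5.1) is monotone and R-linearly convergent. If $n=2$ and it does not terminate, then $\|g_{k+1}\|/\|g_k\|\to0$.*

**Proof** The first statement follows from (5.1) and (1.7). By Theorem 5.1, it remains to show that, near $x^*$, every unrestricted minimizer $\alpha$ in (1.3) satisfies (5.1).

By (1.5) and (1.6), we have $0<\alpha<2/\mu$. On this interval $\bar H\to H^*$ uniformly as $x_{2k-1}\to x^*$. With $v=g_{2k-1}/\|g_{2k-1}\|$, it follows that
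$$\alpha=\frac{v^TH^*v}{\|H^*v\|^2}+o(1)\le\frac1{v^TH^*v}+o(1).$$
The change in $f$ is therefore
$$-\alpha\|g_{2k-1}\|^2\big(1-\tfrac12\alpha\,v^TH^*v+o(1)\big),$$
which is negative for large $k$. $\square$

## 6. Conclusions and discussions

Two exact line searches, each linearly convergent on $\mathcal F(\mu,L)$, can fail when they are used in turn. The failure occurs already in two variables and for an open set of starting points, and the cycle of Theorem 3.1 survives perturbations of the function. By Theorems 3.2 and 4.1, for large $\kappa$ the worst asymptotic factor over two AM steps has the exact order $\sqrt\kappa$. For quadratics this factor is less than $1$. What causes the failure is the variation of the Hessian: ill-conditioning does not prevent convergence if (4.3) holds with $K\le2$. The restriction (5.1) restores convergence on the whole class.

Two constants are left undetermined. The supremum of the values of $\kappa$ for which the method converges on all of $\mathcal F(1,\kappa)$, in every dimension, is finite and exceeds $8.35$. We have not found its value, and have not tried to optimize $c_0$ or $\kappa_0$. Also, Theorem 4.3 shows that $K=2$ is sharp for descent at the even iterates, but does not show that convergence fails for every $K>2$.
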